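# Patient Samurai Accountant: Debt with Random Audits Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinitely repeated version of the auditing problem of Border and Sobel (1987). Surpluses are bounded and i.i.d. with variance $\sigma^2>0$, each audit costs $k$, the principal commits, and the agent cannot save. Both parties are risk neutral and discount at a small common rate $r$. For one period, Kattwinkel and Preusser (2025) show that debt is one of many efficient revenue schedules, and that it goes with non-random audits. Repetition selects debt, but with random audits. For every such distribution, we construct a mechanism whose profit stays within a constant of the optimum as $r\to0$. The agency cost is $\kappa/\sqrt r+O(1)$, where $\kappa$ comes from a first-order differential equation. In present value, the agent pays a debt claim and a fee in each period. The audit odds are proportional to his shortfall, and passing an audit earns no reward. All asymptotically optimal mechanisms approach this form at a randomly drawn date. With non-random audits, the agency cost is asymptotic to $\sigma\sqrt{\log(1/r)/(2r)}$. If instead a single audit reveals all past surpluses, it is asymptotic to $(9k\sigma^2/(4r))^{1/3}$, and a credit line with non-random audits attains this value.

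## 1 Model

**Setup.** A principal and an agent meet in periods $t=1,2,\dots$. Both are risk neutral and discount payoffs to date $0$ with the factor $\delta=1/(1+r)$, where $r>0$. In period $t$, the agent privately receives a surplus $x_t$. Surpluses are i.i.d. with distribution $F$. The support of $F$ has minimum $\underline x\ge0$ and maximum $\bar x\in(\underline x,\infty)$. Otherwise $F$ is arbitrary. Its mean is $\mu$, its variance is $\sigma^2$, and $\Delta=\bar x-\underline x$.

Each period is the problem of Border and Sobel (1987), in the formulation of Kattwinkel and Preusser (2025). The agent advances some $y_t\in[0,x_t]$. The principal may then pay $k>0$ for an audit, which reveals $x_t$. The transfer to the principal lies in $[-\tau,y_t]$ without an audit and in $[-\tau,x_t]$ with one. Here $\tau\ge0$ denotes her funds per period. The agent consumes whatever he keeps.

**Mechanisms.** The principal commits at date $0$. The *public history* records advances, audits, their findings, transfers, and public lotteries held at the end of each period.

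**Definition 1.** A *dynamic tax mechanism* specifies the following, measurably in the public history.

1. An advance $y$ in period $t$ is audited with probability $a_t(y)$. Advances below $\underline x$ are always audited.
2. Once an audit uncovers concealment, the principal takes the entire current surplus. In all later periods she audits and takes everything.
3. Until then, she keeps the advance $y$ and pays a refund $u_t\in[0,y+\tau]$. The refund may depend on $y$, on whether she audited, and on the lottery.

The mechanism is *incentive compatible (IC)* if always advancing the full surplus maximizes the agent's expected payoff.

The usual revelation argument applies. Given any other contract and a best response to it, the principal can collect the full surplus, simulate that response, and refund the difference. An agent who conceals then gets at most what he could have obtained by imitating lower types in the original contract, since his payoffs there are never negative. From now on, a *mechanism* is an IC dynamic tax mechanism.

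**Incentives and profit.** Expectations refer to truthful play, and $E_t$ conditions on the public history at the end of period $t$. Let $A_t\in\{0,1\}$ indicate an audit. The agent's *stake* is his promised utility (Spear and Srivastava, 1987),
$$b_t=E_t\sum_{j>t}\delta^{j-t}u_j .$$
Put $W_t=(1+r)b_{t-1}$, $Y_t=u_t+b_t$ and $X_t=Y_t-W_t$. Then
$$E_{t-1}X_t=0\qquad\text{and}\qquad 0\le b_t\le Y_t. \tag{1}$$
The *effective payment* is $R_t=x_t-X_t$. It is the cash that the principal keeps, less the growth of her liability to the agent beyond interest. It is the dynamic counterpart of revenue.

Let $N=E\sum_t\delta^tA_t$ be the discounted number of audits. Profit equals $\mu/r-L$, where
$$L=b_0+kN$$
is the *agency cost*. Let $L^*(r)$ be the infimum of $L$ over all mechanisms.

Write $\lambda_t(y)=E_{t-1}[R_t\mid x_t=y]$. If type $x$ advances $y<x$ and is truthful afterwards, he obtains
$$(1-a_t(y))(x-y)+E_{t-1}[(1-A_t)Y_t\mid x_t=y].$$
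Truthful play yields $E_{t-1}[Y_t\mid x_t=x]$. Hence IC implies that, almost surely and for $F\otimes F$-almost all pairs $y<x$,
$$\lambda_t(x)-\lambda_t(y)\le\pi_t(y):=E_{t-1}[A_t(Y_t+\Delta)\mid x_t=y]. \tag{2}$$

## 2 Debt and random audits

Debt is optimal when audits must be non-random (Townsend, 1979; Gale and Hellwig, 1985). Random audits generally overturn this conclusion, and they call for rewarding agents who pass an audit (Border and Sobel, 1987; Mookherjee and Png, 1989). Kattwinkel and Preusser (2025) show how little remains. Every increasing concave schedule that starts at $\underline x$ and stays below the identity is the revenue of an efficient mechanism. Among tight or efficient mechanisms, revenue takes the debt form $\min\{x,d\}$ exactly when audits are non-random. We ask which schedule a long relationship selects.

For a face value $d\in[\underline x,\bar x]$, define
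$$P(d)=E(d-x)_+,\qquad C(d)=E(x-d)_+,\qquad \Sigma(d)=\operatorname{Var}\big((x-d)_+\big).$$
The function $C$ falls continuously and strictly from $\mu-\underline x$ to $0$. For $q>0$, define $D(q)\in[\underline x,\bar x)$ and $h(q)$ by
$$C(D(q))=\min\{1/q,\ \mu-\underline x\},\qquad h(q)=\min_{d\in[\underline x,\bar x]}\Big\{P(d)+\frac q2\Sigma(d)\Big\}.$$
The minimand is Lipschitz in $d$, with derivative $F(d)(1-qC(d))$ almost everywhere. So $D(q)$ attains the minimum. Let $h(0)=0$ and $\bar h=\bar x-\mu$.

**Lemma 1.** *There is a continuous, weakly decreasing function $q:(0,\infty)\to(0,\infty)$ such that*
$$h(q(w))=w\int_w^\infty q(v)\,dv\qquad\text{for all }w>0. \tag{3}$$
*Every such function satisfies $q(0+)=\infty$ and*
$$h(q(w))/w^2\le q(w)\le 4\bar h/w^2. \tag{4}$$

Fix such a function. Theorem 1 will imply that there is only one. Define
$$V(w)=\int_w^\infty\Big(1-\frac wv\Big)q(v)\,dv,\qquad d(w)=D(q(w)),\qquad \kappa=\min_{w>0}\{w+kV(w)\}.$$
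The function $V$ is strictly convex and falls from $\infty$ to $0$, so there is a unique minimizer $w^*$. The face value $d(w)$ is continuous and weakly decreasing, with $d(0):=d(0+)=\bar x$. Since $4\bar h(\mu-\underline x)\le\Delta^2$, the bound (4) gives $d(w)=\underline x$ for $w\ge\Delta$.

Let $\bar b=(\mu-\underline x)/r$. This is the stake of an agent who pays $\underline x$ forever and keeps the rest.

**Definition 2 (Debt mechanism).** The principal keeps an account for the agent, with an initial balance $b_0\in(0,\bar b]$. In a period that starts with balance $b$, let $B>0$ solve
$$B+C\big(d(\sqrt r B)\big)=(1+r)b,$$
and set $d=d(\sqrt rB)$. An advance $y\ge \underline x$ is audited with probability
$$a(y)=\frac{(d-y)_+}{B+(d-y)_+}.$$
Unless concealment is uncovered, let $Y=B+(y-d)_+$. The new balance is $\min\{Y,\bar b\}$ and the refund is $(Y-\bar b)_+$.

The left side of the equation for $B$ rises continuously and strictly from $0$ to $\infty$, so $B$ is well defined. In words, the account earns interest, is charged a fee $C(d)$, and is credited with whatever the agent advances beyond $d$. Shortfalls are forgiven but may trigger an audit. The effective payment is
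$$R=\min\{x,d\}+C(d).$$
Debt thus describes present values. In cash, the agent receives nothing until his account is full.

### 2.1 Characterization

Let $r_0=\big((\mu-\underline x)/(2\Delta)\big)^2$.

**Theorem 1.** *There is a constant $K$, depending only on $F$, such that the following hold for all $\tau\ge0$ and $r\in(0,r_0]$.*

1. *For every $b_0\in(0,\bar b]$, the debt mechanism is feasible and IC, gives the agent the stake $b_0$, and has*
$$N\le \frac{V(\sqrt r\,b_0)}{\sqrt r}+1 .$$
2. *Every mechanism with initial stake $b_0$ has*
$$N\ge \frac{V\big(\sqrt r\,(b_0+18\Delta)\big)}{\sqrt r}-K .$$

*In particular, once $r$ is small enough that $w^*/\sqrt r\le\bar b$, the debt mechanism $m^*$ with $b_0=w^*/\sqrt r$ satisfies*
$$\frac\kappa{\sqrt r}-18\Delta-kK\ \le\ L^*(r)\ \le\ L(m^*)\ \le\ \frac\kappa{\sqrt r}+k .$$

Total surplus is of order $1/r$, and the agency cost is of order $1/\sqrt r$. All other instruments together can improve on debt by only a bounded present value. These include other schedules, lotteries, audit rewards and arbitrarily large funds. The theorem also identifies $V(w)$ as the limit of $\sqrt r$ times the infimum of $N$ at stake $w/\sqrt r$. Hence $V$ and $q$ are unique.

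For intuition, note that (3) can be written as
$$V(w)=wV'(w)+\min_d\Big\{\frac{P(d)}w+\frac12\Sigma(d)V''(w)\Big\}.$$
With a large stake $W$, forgiving one unit of payment requires an audit probability of about $1/W$. Whatever is not forgiven makes the stake fluctuate, which is costly because $V$ is convex. The principal therefore insures the stake at a proportional loading. Arrow (1963) showed that such insurance should take the form of a deductible, and here a deductible is debt. The proof must also rule out rare and large rewards, which this argument ignores.

The next theorem shows that this form is necessary. Given a mechanism, put $d_t=d(\sqrt r\,W_t)$ and
$$\operatorname{dist}_t=E_{t-1}\big|R_t-\min\{x_t,d_t\}-C(d_t)\big|+\int\big|W_ta_t(y)-(d_t-y)_+\big|\,dF(y).$$
Let $T$ be an independent random date with $\Pr(T=t)=r\delta^t$.

**Theorem 2.** *Let $(m_r)$ be mechanisms with $L(m_r)/L^*(r)\to1$ as $r\to0$. Then $\operatorname{dist}_T\to0$ in probability. Moreover, there is $\eta>0$ such that*
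$$\liminf_{r\to0}\ \Pr(\underline x+\eta\le d_T\le\bar x-\eta)>0 .$$

Since $R_t$ is the realized payment, the first claim also says that expected audit rewards vanish. The second claim says that the face value is interior for a non-vanishing share of discounted time.

Say that a mechanism has *non-random audits* if $a_t(y)\in\{0,1\}$ for all histories and advances. In one period, this restriction is what produces debt. In a long relationship, it multiplies the agency cost by an unbounded factor.

**Theorem 3.** *As $r\to0$, the infimum of the agency cost over mechanisms with non-random audits is*
$$(1+o(1))\,\sigma\sqrt{\frac{\log(1/r)}{2r}} .$$

The gain from randomization depends on what an audit can see. Say that audits are *retroactive* if an audit, still at cost $k$, reveals the current surplus and all past surpluses. Past consumption cannot be recovered. Definition 1 is unchanged, except that past concealment also counts as uncovered.

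**Definition 3 (Credit line).** Fix a date $t^*$ such that $b_0=\delta^{t^*}\bar b>2\Delta$. Through period $t^*$ there are no refunds. Arrears start at $s_0=0$. In period $t\le t^*$, the principal computes
$$\tilde s_t=\big((1+r)s_{t-1}+\mu-y_t\big)_+ .$$
She audits an advance $y_t\ge\underline x$ if and only if $t=t^*$ or $\tilde s_t$ exceeds the limit $\bar s_t=(1+r)^t(b_0-2\Delta)$. She sets $s_t=0$ after a passed audit and $s_t=\tilde s_t$ otherwise. If the agent passes the audit at $t^*$, each later advance $y\ge\underline x$ goes unaudited and earns the refund $y-\underline x$.

**Theorem 4.** *Suppose audits are retroactive. As $r\to0$, the infimum of the agency cost over all mechanisms is*
$$(1+o(1))\Big(\frac{9k\sigma^2}{4r}\Big)^{1/3}.$$
*Credit lines with $b_0\sim(2k\sigma^2/(3r))^{1/3}$ are IC and attain this value.*

The closest earlier work is Monnet and Quintin (2005). They study dynamic costly state verification with random audits and show that the agent's cash can optimally be deferred. Our mechanisms share that feature. Wang (2005), Ravikumar and Zhang (2012) and Popov (2016) study dynamic verification with risk aversion. Piskorski and Westerfield (2016) and Fahim, Gervais and Krishna (2023) trade off monitoring against the volatility of the agent's stake in continuous time, and our equation for $V$ is of the same kind. In Brownian models, however, the agent's exposure is a single number, so there is no schedule to choose. Krasa and Villamil (2000) and Cole (2008) obtain debt or debt-like payments by limiting commitment. Boyd and Smith (1994) find numerically that static debt loses little. We know of no earlier derivation of debt from patience under full commitment and unrestricted random audits, nor of the three agency costs above.

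Some ingredients are borrowed. Accounts and credit lines implement optimal contracts without audits in DeMarzo and Fishman (2007) and Biais et al. (2007). Dai, Blanchard and Jaillet (2025) use the agent's future utility to scale down audit probabilities in an allocation problem without transfers. Apart from interest, the arrears in Definition 3 are the CUSUM statistic of Page (1954).

### 2.2 Proofs

**Proof of Lemma 1.** The function $h$ is concave. It is strictly increasing because $\Sigma(d)>0$ for $d<\bar x$. It equals $q\sigma^2/2$ for $q\le q_0:=1/(\mu-\underline x)$. It tends to $\bar h$, since $P(D(q))\le h(q)\le P(\bar x)=\bar h$. Thus $h$ has a locally Lipschitz inverse $G:[0,\bar h)\to[0,\infty)$.

We first prove the bounds. Let $q$ be a continuous, weakly decreasing, positive solution of (3) on a half-line containing $w/2$. The right side of (3) is weakly decreasing and has derivative $h(q(w))/w-wq(w)$. This gives the lower bound in (4). The upper bound follows from
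$$\frac w2q(w)\le\int_{w/2}^\infty q(v)\,dv\le\frac{2\bar h}w .$$
For a solution on $(0,\infty)$, we get $q(w)\ge h(q(1))/w^2$ for $w\le1$, so $q(0+)=\infty$.

For existence, consider
$$\phi'=f(w,\phi):=\phi/w-wG(\phi).$$
For an integer $j\ge1$, start a solution $\phi_j$ at $w_j=\sqrt{h(j)/j}$ with value $h(j)$. We have $f(w_j,h(j))=0$, and $f$ is weakly decreasing in $w$. So the constant $h(j)$ is a supersolution, while $0$ is a solution. By comparison, $\phi_j$ exists on $[w_j,\infty)$ and takes values in $(0,h(j)]$. For $s>0$, the shift $\phi_j(\cdot+s)$ is a subsolution that starts weakly below $\phi_j$. Hence $\phi_j$ is weakly decreasing.

Put $q_j=G(\phi_j)$. Since $(\phi_j/w)'=-q_j$ and $\phi_j/w\to0$ as $w\to\infty$, the function $q_j$ solves (3) on $[w_j,\infty)$. It therefore obeys (4) for $w\ge2w_j$. As $w_j\to0$, Helly's theorem gives a subsequence that converges pointwise on $(0,\infty)$ to a weakly decreasing $q$. By dominated convergence, $q$ solves (3). In particular, $q$ is continuous.

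It remains to show $q>0$. For $w^2<\sigma^2/2$ and large $j$, the bound $h(q_j(w))\le w^2q_j(w)$ forces $q_j(w)>q_0$. So $h\circ q$ is a non-zero solution of $\phi'=f(w,\phi)$. By uniqueness for this equation, it never vanishes. ∎

Throughout the remaining proofs, let
$$\varepsilon=\sqrt r,\qquad Z(w)=\int_w^\infty q(v)\,dv,\qquad \Phi(b)=V(\varepsilon b)/\varepsilon .$$
We have $V'(w)=-\int_w^\infty q(v)v^{-1}dv$ and $V-wV'=Z$. Hence
$$\Phi''(b)=\frac{q(\varepsilon b)}b,\qquad r\big(\Phi(b)-b\Phi'(b)\big)=\varepsilon Z(\varepsilon b)=\frac{h(q(\varepsilon b))}b. \tag{5}$$
Note that $\Phi''$ is decreasing. By (4), $\liminf_{w\to0}w^2|V'(w)|\ge\bar h/2$. This confirms $V(0+)=\infty$ and shows that $q\le9|V'|$ near $0$. Since $q$ is weakly decreasing, there is $K_1\ge0$, depending only on $F$, such that
$$q(w)+9V'(w)\le K_1\qquad\text{for all }w>0. \tag{6}$$

When we discuss a single period, we drop its index and write $b$ for $b_{t-1}$, $b'$ for $b_t$, and $E$ for $E_{t-1}$.

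**Proof of Theorem 1, claim 1.** We check feasibility first. The condition $r\le r_0$ gives $\Delta/\varepsilon+\Delta\le\bar b$. If $d>\underline x$, then $B<\Delta/\varepsilon$, so $Y\le\bar b$ and the refund is $0$. If $d=\underline x$, then $Y=W+y-\mu\le\bar b+y-\underline x$, so the refund is at most $y$. At $b=\bar b$, we have $B=\bar b$ and $d=\underline x$. This balance is absorbing and involves no audits.

Next, $EY=B+C(d)=W$. As the balance is bounded, it equals the agent's stake. Suppose type $x$ advances $y\in[\underline x,x)$ once. If $y\ge d$, he gets $B+x-d$, his truthful payoff. If $y<d$, he gets
$$\frac{B\,(B+x-y)}{B+d-y}=B+\frac{B\,(x-d)}{B+d-y}\le B+(x-d)_+ .$$
Advances below $\underline x$ yield $0$. By the one-shot deviation principle, the mechanism is IC.

It remains to count audits. We have $EA\le P(d)/B$ and $Y\ge B$. Taylor's theorem, the choice of $d$, and (5) give
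$$E[A+\Phi(Y)]\le\Phi(W)+\frac{P(d)+\frac12q(\varepsilon B)\Sigma(d)}B=\Phi(W)+\varepsilon Z(\varepsilon B).$$
Since $W-B=C(d)\le1/q(\varepsilon B)$, we have $\varepsilon Z(\varepsilon B)\le\varepsilon Z(\varepsilon W)+r$. Convexity gives $\Phi(b)\ge\Phi(W)+(b-W)\Phi'(W)$, which by (5) means
$$(1+r)\Phi(b)\ge\Phi(W)+\varepsilon Z(\varepsilon W).$$
Together, these yield $E[A+\Phi(Y)]\le(1+r)\Phi(b)+r$.

Put $J(b)=\Phi(b)+1$ for $b<\bar b$, and $J(\bar b)=0$. Then $E[A+J(b')]\le(1+r)J(b)$ at every balance. Iterating and using $J\ge0$ gives $N\le J(b_0)\le\Phi(b_0)+1$. ∎

The lower bounds have to allow for arbitrarily large jumps of the stake. Let $H$ and $\ell$ be the convex functions that vanish together with their derivatives at $0$ and satisfy
$$H''(z)=\mathbf 1\{z\le2\Delta\},\qquad \ell''(z)=\mathbf 1\{|z|\le\Delta\}$$
almost everywhere. Comparing second derivatives gives two facts. First, let $f$ be convex, weakly decreasing and $C^2$ on $[0,\infty)$, with $f''\ge c\ge0$ on $[0,W+2\Delta]$. Then, by (1),
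$$Ef(b')\ge Ef(Y)\ge f(W)+c\,EH(X). \tag{7}$$
Second, expanding $H$ around any $\xi\le\Delta$ yields
$$H(z)\ge z\xi-\tfrac12\xi^2+\ell(z-\xi)\qquad\text{for all }z. \tag{8}$$

The next lemma merges the incentive constraints of a period into a single inequality. It weights each pair of types by the difference between their residual claims under debt.

**Lemma 2.** *Fix a period of a mechanism, a history at which (2) holds, and a number $q>0$. Let $d=D(q)$, and evaluate $P,C,\Sigma$ at $d$. Put $g=(x-d)_+-C$ and $\xi=g+CA$. Then $|\xi|\le\Delta$, and*
$$\tfrac q2\,\big|E\xi^2-\Sigma\big|\le\Delta\,EA, \tag{9}$$
$$(W+2\Delta)\,EA+q\,E\big[X\xi-\tfrac12\xi^2\big]\ge h(q). \tag{10}$$

**Proof.** Write $e(x)=(x-d)_+$. Then $\xi=e-C(1-A)\in[-\Delta,\Delta]$, and
$$E\xi^2=\Sigma+2C\,E[A(e-C/2)].$$
Since $qC\le1$, this gives (9).

For $y<x$, we have $0\le e(x)-e(y)\le e(x)$. By (2) and $\pi\ge0$,
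$$\operatorname{Cov}(\lambda,e)=\iint_{y<x}(\lambda(x)-\lambda(y))(e(x)-e(y))\,dF(x)\,dF(y)\le C\,E[A(Y+\Delta)].$$
The identity $x=d+e(x)-(d-x)_+$ gives $\operatorname{Cov}(x,e)=\Sigma+PC$. So the left side equals $\Sigma+PC-E[Xg]$. Substituting $Y=W+X$ on the right, we get
$$PC+\Sigma\le C(W+\Delta)\,EA+E[X\xi].$$
Either $qC=1$, or $d=\underline x$ and $P=0$. In both cases $qCP=P$. Multiplying by $q$ therefore yields
$$P+q\Sigma\le(W+\Delta)\,EA+qE[X\xi].$$
Combine this with (9) and $h(q)=P+\frac q2\Sigma$ to obtain (10). ∎

**Proof of Theorem 1, claim 2.** Let $\Psi(b)=\Phi(b+18\Delta)$. In a given period, put $n=W+20\Delta$ and apply Lemma 2 with $q=q(\varepsilon n)$. Define
$$\Gamma=n\,EA+q\,E\big[X\xi-\tfrac12\xi^2\big]-h(q),\qquad \gamma=\frac{\Gamma+q\,E\ell(X-\xi)}n .$$
By (10), both are non-negative. On $[0,W+2\Delta]$ we have $\Psi''\ge q/n$. Hence (7) and (8) give
$$E[A+\Psi(b')]\ge\Psi(W)+\frac{h(q)}n+\gamma. \tag{11}$$

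Now let $w=\varepsilon(b+18\Delta)$, so that $\varepsilon n-w=\varepsilon(rb+2\Delta)$. Convexity, (5) and the monotonicity of $q(\cdot)$ imply
$$\begin{aligned}(1+r)\Psi(b)-\Psi(W)&\le r\big(\Psi(b)-b\Psi'(b)\big)\\&=\varepsilon Z(w)+18r\Delta V'(w)\\&\le\varepsilon Z(\varepsilon n)+r\big[rb\,q(w)+2\Delta\big(q(w)+9V'(w)\big)\big].\end{aligned}$$
By (4), $rb\,q(w)\le4\bar hb/(b+18\Delta)^2\le1$. By (6), the bracket is then at most $K:=1+2\Delta K_1$. Since $\varepsilon Z(\varepsilon n)=h(q)/n$, inequality (11) becomes
$$E_{t-1}[A_t+\Psi(b_t)]\ge(1+r)\Psi(b_{t-1})-rK+\gamma_t. \tag{12}$$
Multiply by $\delta^t$, take expectations and sum. As $\Psi$ is bounded on $[0,\infty)$,
$$N\ge\Psi(b_0)-K+\sum_t\delta^tE\gamma_t. \tag{13}$$
This proves claim 2. The bounds on $L^*(r)$ follow from claims 1 and 2, since $\min_{b>0}\{b+k\Phi(b)\}=\kappa/\varepsilon$. ∎

The next lemma shows that the principal must sometimes shield the stake from risk. Fix $\rho\in(0,\sigma)$ and let
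$$\psi(w)=\int_w^\infty(v-w)e^{-v^2/\rho^2}dv .$$
Call period $t$ *insured* if $E_{t-1}H(X_t)<(\sigma^2+\rho^2)/4$.

**Lemma 3.** *For all sufficiently small $r$, every mechanism satisfies*
$$\Pr(T\text{ is insured})\ge 2\rho^{-2}\psi(\varepsilon b_0)-r .$$

**Proof.** The function $\psi$ is positive, convex and decreasing. It satisfies $\psi''(w)=e^{-w^2/\rho^2}$ and $\psi-w\psi'=\frac12\rho^2\psi''$. With $w=\varepsilon b$, convexity gives
$$\psi(\varepsilon W)\ge(1+r)\psi(w)-\tfrac12r\rho^2\psi''(w).$$
By (7),
$$E\psi(\varepsilon b')\ge(1+r)\psi(w)-\tfrac12r\rho^2\psi''(w)+r\,\psi''(w+rw+2\varepsilon\Delta)\,EH(X).$$
On $w\le\log(1/r)$, the ratio of the two values of $\psi''$ tends to $1$ uniformly. So, for small $r$, the last two terms have a non-negative sum there unless the period is insured. On $w>\log(1/r)$, we have $\psi''(w)\le r$ for small $r$. In all cases,
$$E\psi(\varepsilon b')\ge(1+r)\psi(\varepsilon b)-\tfrac12r\rho^2\big(\mathbf 1\{\text{insured}\}+r\big).$$
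Multiply by $\delta^t$, take expectations and sum. ∎

**Proof of Theorem 2.** By Theorem 1, $\varepsilon L(m_r)\to\kappa$. So $\varepsilon b_0$ and $\varepsilon N$ are bounded. Inequality (13) gives
$$\varepsilon L(m_r)\ge\kappa-o(1)+k\varepsilon\sum_t\delta^tE\gamma_t .$$
Hence the unconditional mean of $\gamma_T/\varepsilon$ tends to $0$.

We next show that the scaled stake stays away from $0$ and $\infty$. By (1), $\delta^tEb_t\le b_0$. Summing (12) from period $t+1$ on gives $\delta^tE\Psi(b_t)\le N+K$. Therefore
$$\delta^{T-1}\big[\varepsilon b_{T-1}+V(\varepsilon b_{T-1}+18\varepsilon\Delta)\big]$$
has bounded mean. Also $\Pr(\delta^{T-1}\le s)\le s$ for all $s>0$, and $V(0+)=\infty$. So for every $\eta>0$ there is a compact interval in $(0,\infty)$ that contains $\varepsilon W_T$ with probability at least $1-\eta$ for all small $r$.

Now evaluate the objects from the proof of claim 2 at date $T$, and let $o(1)$ denote convergence to $0$ in probability. By the previous paragraph, $\varepsilon n$, $q$, $C$ and their reciprocals are bounded in probability. Thus $\Gamma=o(1)$ and $E\ell(X-\xi)=o(1)$. Jensen's inequality gives $E|X-\xi|=o(1)$.

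*Payments.* We have $E[X\xi-\frac12\xi^2]\ge\frac12E\xi^2-\Delta E|X-\xi|$. The definition of $\Gamma$ and (9) then imply
$$(n-\Delta)\,EA\le P+o(1). \tag{14}$$
In particular $EA=o(1)$, and so $E|X-g|=o(1)$. Equivalently,
$$E\big|R-\min\{x,d\}-C\big|=o(1).$$

*Audits.* Put $\zeta(x)=|\lambda(x)-\min\{x,d\}-C|$, so that $\int\zeta\,dF=o(1)$. For almost all $y<d<x$, inequality (2) gives $\pi(y)\ge d-y-\zeta(x)-\zeta(y)$. Average over $x$ with the probability weights $(x-d)_+\,dF(x)/C$. As $\pi\ge0$, we obtain, for almost all $y$,
$$\pi(y)\ge(d-y)_+-\zeta(y)-\frac\Delta C\int\zeta\,dF .$$
Moreover,
$$\int|\pi-Wa|\,dF\le E[A(|X|+\Delta)]\le E|X-g|+2\Delta\,EA=o(1).$$
So the negative part of $Wa(y)-(d-y)_+$ has integral $o(1)$. By (14), the function itself has integral at most $o(1)$. Its absolute value therefore has integral $o(1)$.

These estimates use $d=d(\varepsilon n)$. By continuity, $d-d_T=o(1)$. Hence $\operatorname{dist}_T=o(1)$.

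*Interior face values.* By Lemma 3, $T$ is insured with probability bounded away from $0$. In an insured period, (8) with $\xi=x-\mu$ gives
$$\operatorname{Cov}(X,x)<\sigma^2-(\sigma^2-\rho^2)/4 .$$
We have shown that $\operatorname{Cov}(X,x)=\operatorname{Cov}((x-d_T)_+,x)+o(1)$. The covariance on the right is continuous in $d_T$ and equals $\sigma^2$ at $d_T=\underline x$. So $d_T$ is bounded away from $\underline x$ with non-vanishing probability. Finally, $\varepsilon W_T$ is bounded away from $0$ with probability arbitrarily close to $1$, and then $d_T$ is bounded away from $\bar x$. ∎

**Proof of Theorem 3.** Put $z=\sigma\sqrt{\log(1/\varepsilon)}/\varepsilon$, which is the claimed cost.

*Upper bound.* Start an account at $b_0=z+\Delta$, which is below $\bar b$ for small $r$. If $b\ge\Delta$, audit no advance $y\ge\underline x$ and set $Y=W+y-\mu$. If $b<\Delta$, audit for sure and set $Y=W$. Split $Y$ into balance and refund as in Definition 2. Refunds are feasible, $EY=W$, and no one-shot deviation pays. The balance $\bar b$ is absorbing.

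Until the balance leaves $[\Delta,\bar b)$, we have $\delta^tY_t=b_0-S_t$, where $S_t=\sum_{j\le t}\delta^j(\mu-x_j)$. So audits occur only if $S_t\ge z$ for some $t$. By Freedman (1975), a martingale that starts at $0$, has increments bounded by $\Delta$, and has total conditional variance at most $v$ reaches $z$ with probability at most $\exp(-z^2/(2v+2\Delta z))$. With $v=\sigma^2/(2r)$, this probability is $O(\varepsilon)$. Hence $N=O(\varepsilon/r)=o(z)$.

*Lower bound.* Fix $0<\rho'<\rho<\sigma$ and a mechanism with non-random audits. In a period with $EA<1$, let $\mu_0$ be the mean of the unaudited types, and put $\xi=(1-A)(x-\mu_0)$. By (2), $\lambda(x)\le\lambda(y)$ for almost all unaudited $y<x$. So $E[R\xi]\le0$, and $E[X\xi]\ge E[x\xi]=E\xi^2$. By (8),
$$EH(X)\ge\tfrac12E\xi^2\ge\tfrac12(\sigma^2-\Delta^2EA).$$
Thus every insured period has $EA\ge c:=(\sigma^2-\rho^2)/(2\Delta^2)$. Lemma 3 yields
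$$N\ge c\big(2\rho^{-2}\psi(\varepsilon b_0)/r-1\big).$$
Suppose $b_0\le(\rho'/\sigma)z$. Since $\psi(w)\ge\frac12e^{-(w+1)^2/\rho^2}$, there is $\alpha<1$ such that $\psi(\varepsilon b_0)\ge\varepsilon^\alpha$ for small $r$. Then $N$ is at least of order $\varepsilon^{\alpha-2}$, so $kN>z$ for small $r$. In either case $L\ge(\rho'/\sigma)z$. Let $\rho'\to\sigma$. ∎

From here on, audits are retroactive. Inequality (2) no longer applies, because an agent who has concealed anything loses everything at the next audit. We track the value of such an agent.

Restrict him as follows. In each period he sees his surplus $x$ and an independent draw $y$ from $F$. He either advances $x$ or, if $y<x$, advances $y$. He receives nothing from the next audit on. Let $z_t$ be his value at the end of period $t$, as a function of the public history. This is a discounted problem with a Borel state space, bounded payoffs and finitely many actions. By Blackwell (1965), it has an optimal strategy, and its value is measurable and solves the Bellman equation. An agent who has been truthful so far can adopt the same strategy and obtain at least $z_t$. Hence IC implies $z_t\le b_t$ almost surely.

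**Lemma 4.** *Fix a period and a history. Let $\hat W=(1+r)z_{t-1}$, let $n\ge\hat W+\Delta$, and let $\chi(z)=((1-z)_+)^2$. Then*
$$E\big[A+\chi(z_t/n)\big]\ge\chi(\hat W/n)+\frac{\sigma^2-2\Delta^2EA}{n^2}.$$

**Proof.** Put $v(y)=E[(1-A)(u_t+z_t)\mid x_t=y]$. The Bellman equation says that $\hat W$ is the $F\otimes F$-mean of
$$\hat U(x,y)=\max\Big\{v(x),\ \mathbf 1\{y<x\}\big[v(y)+(1-a(y))(x-y)\big]\Big\}.$$
Let $j=\hat W-\int v\,dF$, which is the mean of the non-negative function $\hat U(x,y)-v(x)$. For $y<x$,
$$v(x)-v(y)\ge(1-a(y))(x-y)-\big(\hat U(x,y)-v(x)\big).$$
Multiplying by $x-y$ and integrating over $y<x$ gives
$$\operatorname{Cov}(v,x)\ge\sigma^2-\Delta^2EA-\Delta j .$$

The function $\chi$ is non-negative, convex and weakly decreasing, with $\chi(0)=1$. So
$$A+\chi(z_t/n)\ge\chi\big((1-A)(u_t+z_t)/n\big).$$
By Jensen's inequality, the left side in the lemma is at least $n^{-2}\int((n-v)_+)^2\,dF$.

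For $c\ge0$, we have $((n-v)_+)^2\ge2c(n-v)-c^2$. Choose $c=n-\hat W-(x-\mu)\ge0$ and integrate:
$$\begin{aligned}\int((n-v)_+)^2\,dF&\ge(n-\hat W)^2+2(n-\hat W)j+2\operatorname{Cov}(v,x)-\sigma^2\\&\ge(n-\hat W)^2+\sigma^2-2\Delta^2EA .\end{aligned}$$
Dividing by $n^2$ completes the proof. ∎

**Proof of Theorem 4.** *The credit line is IC.* A truthful agent has the stake $b_t=(1+r)^tb_0$ for $t\le t^*$. Let $\hat b_t=(1+r)^t(b_0-\Delta)$, so that $s_t\le\hat b_t-\Delta$. We claim that an agent with undetected concealment has value at most $\hat b_t-s_t$ at the end of each period $t<t^*$.

At $t=t^*-1$ his value is $0$, so the claim holds. Suppose it holds for $t$. In period $t$, type $x$ advancing $y$ gets $0$ if audited. Otherwise he gets at most
$$x-y+\hat b_t-\tilde s_t\le(1+r)(\hat b_{t-1}-s_{t-1})+x-\mu .$$
The right side is non-negative, so it bounds both cases. Taking expectations and discounting proves the claim for $t-1$.

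A first concealment in period $t\le t^*$ therefore yields at most $\Delta+\hat b_t\le b_t$. After $t^*$, concealment gains nothing. So the credit line is IC.

*Upper bound.* For $t<t^*$, we have $A_t+(s_t/\bar s_t)^2\le(\tilde s_t/\bar s_t)^2$. Hence
$$E_{t-1}\big[A_t+(s_t/\bar s_t)^2\big]\le(s_{t-1}/\bar s_{t-1})^2+\sigma^2/\bar s_t^2 .$$
Sum with the decreasing weights $\delta^t$, use $s_0=0$, and add the last audit:
$$N\le1+\frac{\sigma^2}{(b_0-2\Delta)^2}\sum_t\delta^{3t}\le1+\frac{\sigma^2}{3r(b_0-2\Delta)^2}.$$
We can choose $t^*$ so that $b_0\sim(2k\sigma^2/(3r))^{1/3}$. This gives the stated cost.

*Lower bound.* Fix $\eta\in(0,1)$ and any mechanism. Let $\beta=r^{-1/3}$, with $r$ so small that $\eta\beta\ge\Delta$. By (1), $M_t=\delta^tb_t/\beta$ is a non-negative supermartingale. Let $\theta\le\infty$ be the first $t\ge0$ with $M_t>1/\eta$.

Define a coarse copy of $M$, starting from $\tilde M_0=M_0$. If $|M_t-\tilde M_{t-1}|>\eta$, set $\tilde M_t=M_t$ and call $t$ a *reset*. Otherwise set $\tilde M_t=\tilde M_{t-1}$.

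The expected number of resets up to $\theta$ is at most $K_\eta=2\eta^{-2}e^{\eta+1/\eta}$. To see this, note that a move of more than $\eta$ from a point in $[0,1/\eta]$ puts $e^{-M}$ at least $1/K_\eta$ above its tangent at that point. Apply optional sampling between successive resets, truncated at $\theta$ and at a finite horizon. The tangent terms have non-negative mean, and the total rise of $e^{-M}$ is at most $1$. Letting the horizon grow gives the bound.

Apply Lemma 4 with $n_t=\delta^{-t}\beta(\tilde M_{t-1}+2\eta)$. Its hypothesis holds because $z_{t-1}\le b_{t-1}$ and $|M_{t-1}-\tilde M_{t-1}|\le\eta$. Put
$$\chi_t=\chi\Big(\frac{\delta^tz_t}{\beta(\tilde M_t+2\eta)}\Big)\in[0,1].$$
Then $\chi(\hat W/n_t)=\chi_{t-1}$ and $\chi(z_t/n_t)\le\chi_t+\mathbf 1\{t\text{ is a reset}\}$. So
$$\Big(1+\frac{2\Delta^2}{\eta^2\beta^2}\Big)E_{t-1}A_t\ge E_{t-1}\big[\chi_{t-1}-\chi_t-\mathbf 1\{t\text{ is a reset}\}\big]+\frac{\sigma^2\delta^{2t}}{\beta^2(M_{t-1}+3\eta)^2}.$$
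Multiply by $\delta^t\mathbf 1\{t\le\theta\}$, take expectations and sum. By summation by parts, the first term on the right contributes at least $-1-K_\eta$. For the second term, Jensen's inequality for the stopped supermartingale gives
$$E\big[\mathbf 1\{t\le\theta\}(M_{t-1}+3\eta)^{-2}\big]\ge E\big[(M_{(t-1)\wedge\theta}+3\eta)^{-2}\big]-\eta^2\ge(M_0+3\eta)^{-2}-\eta^2 .$$
Finally, $\sum_t\delta^{3t}\sim\beta^3/3$. Uniformly over mechanisms, we obtain
$$\frac L\beta\ge M_0+\frac{k\sigma^2}{3(M_0+3\eta)^2}-\frac{k\sigma^2\eta^2}3-o(1)\ge\Big(\frac{9k\sigma^2}4\Big)^{1/3}-3\eta-\frac{k\sigma^2\eta^2}3-o(1).$$
Let $r\to0$ and then $\eta\to0$. ∎
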